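# THE PRICE OF CLOSED-FORM PARAMETER SELECTION FOR ADMM AND OVER-RELAXED ADMM: SHARP REGRET BOUNDS FOR SPECTRAL RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Closed-form rules for the Alternating Direction Method of Multipliers (ADMM) and over-relaxed ADMM (oADMM) choose parameters from the eigenvalues of the two terms of a linear quadratic problem. We determine how close such rules can come to the best fixed parameters for each instance. The regret of a rule is the largest factor by which it increases the number of iterations per unit of logarithmic accuracy. For positive definite problems of dimension $n\ge3$, condition number at most $\kappa$, tolerance $\varepsilon\le1/e$, and relaxation parameter in $(0,2]$, we prove that the smallest regret of a deterministic rule that sees both complete spectra is, up to absolute constants,

$$\min\{\kappa^{1/2},\ \nu^{1/2}\kappa^{1/3},\ \nu^{7/8}\kappa^{1/4}\},\qquad \nu=\min\{n,\log(1/\varepsilon)\}.$$

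The case $\varepsilon=0$ is the spectral-radius criterion. Rules that use only the extreme eigenvalues, including the recent spectral upper-envelope rule, have regret $\Omega(\kappa^{1/2})$. The optimal order is attained in closed form by adding two numbers, the medians of the pooled eigenvalues. The matching lower bound comes from explicit noncommuting problems with identical spectra.

## 1 INTRODUCTION

We study parameter selection for the linear quadratic problem

$$\min_{u\in\mathbb R^n}\ \frac\mu2\|Au-f\|_2^2+\frac12\|Lu\|_2^2,\tag{1}$$

where $Q_A=\mu A^\top A$ and $Q_L=L^\top L$ are positive definite. ADMM is attractive when each of these matrices is simple on its own, for example when one is diagonal and the other is diagonalized by a fast transform. Both spectra are then cheap to obtain, whereas the spectrum of the iteration matrix is not.

Anonymous (2026) bounds the spectral radius of the iteration matrix by an envelope built from the four extreme eigenvalues of $Q_A$ and $Q_L$, and minimizes that envelope in closed form. On random instances, the resulting parameters are close to those found by numerical search. This raises two questions. How much can the closed form lose on other instances? How much of that loss could a better formula recover, if it were allowed to use every eigenvalue?

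We answer both questions up to absolute constants, for deterministic rules in dimension $n\ge3$. Our contributions are the following.

- **A better rule.** Every rule based on the four endpoints loses a factor $\Omega(\sqrt\kappa)$ on some instance. We show that good penalties must lie near the medians of the $2n$ pooled eigenvalues. A geometric mean of two endpoints and two medians loses only $O(\kappa^{1/4})$ at fixed dimension or fixed tolerance, against any penalty and any relaxation parameter $\beta\in(0,2]$.
- **A matching lower bound.** For $\beta\in(0,2]$, we find the optimal regret as a joint function of dimension, tolerance and condition number. It has three regimes, and a refinement of the median rule attains it in all three. The remaining eigenvalues therefore do not improve the order of the regret.
- **Two cases in which the envelope rule cannot be improved.** Its regret $\Theta(\sqrt\kappa)$ is optimal for the spectral-radius criterion once $n\ge\kappa^{1/3}$. It is also optimal if all $\beta>0$ are admitted.

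## 2 RELATED WORK

Earlier work on ADMM parameters follows two main lines. The first optimizes a guarantee over a class of problems. Ghadimi et al. (2015) derived optimal parameters for structured quadratic problems. Nishihara et al. (2015) and Giselsson & Boyd (2017) proved linear rates, together with examples showing that these rates are nearly or exactly attained. Briceño-Arias & Roldán (2026) obtained a tight rate for a modified Peaceman–Rachford method that uses the regularity of both terms. Erseghe (2019) and Anonymous (2026) localized the complex spectrum of the iteration matrix. The lower bounds in this line show that a class contains a slow instance. They do not compare a rule with the best parameters for each instance, and we know of no earlier minimax bound for that comparison.

The second line uses information about the individual instance. Song et al. (2024) search for the minimizer of the spectral radius, while Boyd et al. (2011) and Xu et al. (2017) adapt the penalty from the iterates. Our lower bounds do not apply to these methods. They quantify what is lost by giving up such information.

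We borrow several tools. The sharp resolvent bound of Davies & Simon (2006) enters our upper bound, and their extremal Toeplitz matrix is the seed of our construction. We detect real eigenvalues by counting inertia, as in Nakatsukasa & Noferini (2019). We pass from resolvents to decay by a discrete form of the argument of Helffer & Sjöstrand (2010) and Wei (2021). We also use a Schur-form estimate in the style of Kahan (1975).

## 3 METHODOLOGY

We first define the cost of a parameter choice and the regret of a rule. We then treat endpoint rules, derive the median rule, and state the matching lower bound. Norms are Euclidean or spectral unless marked otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 3.1 FIXED-POINT FORMULATION, COST AND REGRET

An *instance* is a pair $\mathcal Q=(Q_A,Q_L)$ of real symmetric positive definite matrices, with eigenvalues $\alpha_1\le\dots\le\alpha_n$ and $\ell_1\le\dots\le\ell_n$. Define

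$$\lambda_-=\max(\alpha_1,\ell_1),\qquad \lambda_+=\min(\alpha_n,\ell_n),\qquad \kappa(\mathcal Q)=\max\{1,\lambda_+/\lambda_-\}.$$

Thus $\kappa(\mathcal Q)$ is at most the condition number of either matrix. Let $m_-\le m_+$ be the $n$th and $(n+1)$st smallest of the $2n$ numbers $\alpha_i,\ell_j$. We call them the *medians*.

With penalty $\theta>0$ and relaxation parameter $\beta>0$, oADMM performs

$$\begin{aligned}
w^{k+1}&=\theta(Q_L+\theta I)^{-1}(u^k+b^k), & \tilde w^{k+1}&=\beta w^{k+1}+(1-\beta)u^k,\\
u^{k+1}&=(Q_A+\theta I)^{-1}\big(\mu A^\top f+\theta(\tilde w^{k+1}-b^k)\big), & b^{k+1}&=b^k+u^{k+1}-\tilde w^{k+1}.
\end{aligned}$$

ADMM is the case $\beta=1$. After the first step, each iteration multiplies the error in $u^k-b^k$ by

$$T(\theta,\beta)=\Big(1-\frac\beta2\Big)I+\frac\beta2R_LR_A,\qquad R_\bullet=(\theta I-Q_\bullet)(\theta I+Q_\bullet)^{-1}.$$

This matrix is similar, through $Q_A+\theta I$, to the iteration matrix for $u^k$ studied by Anonymous (2026). For $\beta\le2$ we have $\|T\|<1$.

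For $0<\varepsilon\le1/e$, let $k_\varepsilon$ be the least $k$ with $\|T^k\|\le\varepsilon$. The *cost* of $(\theta,\beta)$ is

$$\tau_\varepsilon(\theta,\beta)=\max\Big\{1,\frac{k_\varepsilon}{\log(1/\varepsilon)}\Big\},\qquad \tau_0(\theta,\beta)=\max\Big\{1,\frac1{\log(1/\rho(T))}\Big\}.$$

Here $\rho$ is the spectral radius, and the cost is infinite if $\rho(T)\ge1$. If $\rho(T)<1$, then $\rho(T)\le e^{-1/\tau_\varepsilon}\le1-1/(2\tau_\varepsilon)$. Hence, for every $\varepsilon\in[0,1/e]$,

$$\tau_\varepsilon\ge\frac1{2(1-\rho(T))},\qquad\text{and}\qquad \tau_\varepsilon\le\frac2{1-\rho(T)}\ \text{ if $T$ is diagonal.}\tag{2}$$

Let $\mathcal B$ be the set of admissible relaxation parameters. **Except in Proposition 6, $\mathcal B$ is either $\{1\}$ or $(0,2]$**, and all results hold for both choices. A *spectral rule* is any function that maps the two lists $(\alpha_i)$ and $(\ell_j)$ to a pair $(\theta,\beta)\in(0,\infty)\times\mathcal B$. It may also depend on $\varepsilon$ and on a bound $\kappa\ge1$. Its *regret* is

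$$\sup_{\kappa(\mathcal Q)\le\kappa}\ \frac{\tau_\varepsilon(\text{output of the rule})}{\tau^\star_\varepsilon},\qquad \tau^\star_\varepsilon=\inf_{\theta>0,\ \beta\in\mathcal B}\tau_\varepsilon(\theta,\beta),$$

where the supremum is over instances of dimension $n$. We write

$$\nu=\min\{n,\log(1/\varepsilon)\},\qquad \Gamma(\nu,\kappa)=\min\{\kappa^{1/2},\ \nu^{1/2}\kappa^{1/3},\ \nu^{7/8}\kappa^{1/4}\},$$

with $\nu=n$ when $\varepsilon=0$.

The analysis uses the matrices

$$C=(Q_A+Q_L)^{-1},\qquad P=(Q_A^{-1}+Q_L^{-1})^{-1}=Q_ACQ_L=Q_LCQ_A,\qquad K=Q_AC-CQ_A.$$

The first two are positive definite, with $\|C\|\le1/\lambda_-$ and $\|P\|\le\lambda_+$. The third is skew-symmetric. The identity $I-R_LR_A=2\theta(Q_L+\theta I)^{-1}C^{-1}(Q_A+\theta I)^{-1}$ gives

$$T(\theta,\beta)=I-\beta G_\theta^{-1},\qquad G_\theta=E_\theta+K,\qquad E_\theta=I+\theta C+\theta^{-1}P.\tag{3}$$

Every eigenvalue $g$ of $G_\theta$ satisfies $1\le\operatorname{Re}g\le\|E_\theta\|$ and $\rho(T)\ge1-\beta\operatorname{Re}(1/g)$. By (2),

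$$\tau_\varepsilon(\theta,\beta)\ge\frac{|g|^2}{4\operatorname{Re}g}\ge\frac{\operatorname{Re}g}4\qquad(0<\beta\le2).\tag{4}$$

We describe a diagonal instance by its pairs $(\alpha,\ell)$ of diagonal entries. Each pair contributes to $G_\theta$ the eigenvalue

$$g_{\alpha,\ell}(\theta)=1+\frac{\theta}{\alpha+\ell}+\frac{\alpha\ell}{\theta(\alpha+\ell)}.\tag{5}$$

Two operations leave $T$ unchanged. *Scaling* multiplies $Q_A,Q_L,\theta$ by a common positive number. *Inversion* replaces them by $Q_A^{-1},Q_L^{-1},1/\theta$. Inversion exchanges $C$ and $P$, and sends $\lambda_\pm$ to $1/\lambda_\mp$ and $m_\pm$ to $1/m_\mp$.

### 3.2 RULES BASED ON THE SPECTRAL ENDPOINTS

Put $h_{\alpha,\ell}=1-1/g_{\alpha,\ell}$. The *envelope rule* of Anonymous (2026) for ADMM minimizes $S_{\max}(\theta)=\max_{i,j\in\{1,n\}}h_{\alpha_i,\ell_j}(\theta)$.

**Proposition 1.** *For $n\ge3$, every spectral rule that uses only $\alpha_1,\alpha_n,\ell_1,\ell_n$ has regret at least $\sqrt\kappa/32$. With $\beta=1$, both the envelope rule and the penalty $\theta_{\rm end}=\sqrt{\lambda_-\lambda_+}$ have cost, and hence regret, $O(\sqrt\kappa)$.*

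*Proof.* Let $s=\sqrt\kappa$. Take the pairs $(1/s,s)$ and $(s,1/s)$, together with $n-2$ copies of $(1/s,1/s)$. This instance and its inverse have the same endpoints, so by inversion we may assume that the rule returns $\theta\ge1$. Then $g_{1/s,1/s}(\theta)\ge s/2$, and the cost is at least $s/8$. At $\theta=1/s$ all the values (5) equal $2$, so $\tau^\star_\varepsilon\le4$. The upper bounds are proved in Appendix A.3. □

### 3.3 THE SPECTRAL FLOOR FUNCTION

An upper envelope shows that some penalties are safe. To control regret, we also need to know which penalties cannot be good. Pairing the two spectra in opposite orders gives the *spectral floor*

$$S_{\rm fl}(\theta)=\max_{1\le i\le n}h_{\alpha_i,\ell_{n+1-i}}(\theta).$$

**Theorem 2.** *If $\theta\notin[m_-,m_+]$, then $T(\theta,1)$ has a real eigenvalue at least $S_{\rm fl}(\theta)$. For such $\theta$, the floor is the minimum of $\rho(T(\theta,1))$ over all instances with the given spectra. Moreover, for all $\theta>0$ and $\beta\in(0,2]$,*

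$$\tau_\varepsilon(\theta,\beta)\ge\frac18\max\Big\{\frac{\theta}{m_+},\frac{m_-}{\theta}\Big\}.\tag{6}$$

*Proof.* See Appendix A.1. □

### 3.4 PARAMETER SELECTION FROM THE MEDIANS

By (6), if an instance can be solved quickly, then its good penalties are near $[m_-,m_+]$. By Proposition 1, if it cannot, then $\theta_{\rm end}$ loses little. The following penalty balances the two cases:

$$\theta_{\rm med}=(\lambda_-\lambda_+m_-m_+)^{1/4}.\tag{7}$$

The sharp dependence on $\nu$ requires a correction when the medians are far apart. With $\kappa=\kappa(\mathcal Q)$, set $t_0=\min\{\kappa^{1/6},\nu^{3/4}\}$ and

$$\hat\theta=\begin{cases}\theta_{\rm end}&\text{if }\nu\ge\kappa^{1/3},\\ \theta_{\rm med}&\text{if }\nu<\kappa^{1/3}\text{ and }m_+/m_-\le t_0^2,\\ (t_0/\sqrt\nu)^{\pm1}\,\theta_{\rm med}&\text{otherwise.}\end{cases}\tag{8}$$

The sign is $+$ if $m_-m_+\ge\lambda_-\lambda_+$, and $-$ otherwise.

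**Theorem 3.** *For every instance and every $\varepsilon\in[0,1/e]$, with $\kappa=\kappa(\mathcal Q)$,*

$$\tau_\varepsilon(\theta_{\rm med},1)\lesssim\nu\kappa^{1/4}\,\tau^\star_\varepsilon,\qquad \tau_\varepsilon(\hat\theta,1)\lesssim\Gamma(\nu,\kappa)\,\tau^\star_\varepsilon.$$

*Proof.* See Appendix A.3. □

### 3.5 LOWER BOUNDS FOR ADMM AND OADMM

Diagonal instances already show that the exponent $1/4$ cannot be reduced.

**Lemma 4.** *For $n\ge3$, every spectral rule has regret at least $\kappa^{1/4}/32$.*

*Proof.* Let $s=\sqrt\kappa$. Take the pairs $(1/s,1/s)$, $(1,s)$ and $(s,1)$, together with $n-3$ copies of $(1,1)$. The inverse instance has the same spectra, so we may assume that the rule returns $\theta\ge1$. Its cost is then at least $s/8$. At $\theta=s^{-1/2}$ all the values (5) are at most $2\sqrt s$, so $\tau^\star_\varepsilon\le4\sqrt s$. □

Our main result obtains the dependence on $\nu$ from noncommuting instances.

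**Theorem 5.** *Let $n\ge3$, $\kappa\ge1$ and $\varepsilon\in[0,1/e]$, and let $\mathcal B$ be $\{1\}$ or $(0,2]$. Every spectral rule has regret $\gtrsim\Gamma(\nu,\kappa)$, even on instances whose eigenvalues all lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Consequently, the minimax regret is $\asymp\Gamma(\nu,\kappa)$, and (8) attains this order.*

*Proof.* The lower bound is proved in Appendix A.4. The upper bound is Theorem 3, since $\Gamma$ increases with $\kappa$. □

Table 1: Order of the minimax regret for $n\ge3$ and $\mathcal B=\{1\}$ or $(0,2]$.

| Information used | $\nu\le\kappa^{2/9}$ | $\kappa^{2/9}\le\nu\le\kappa^{1/3}$ | $\nu\ge\kappa^{1/3}$ |
|---|---|---|---|
| Four endpoints | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| $\lambda_\pm$ and $m_\pm$, or both complete spectra | $\nu^{7/8}\kappa^{1/4}$ | $\nu^{1/2}\kappa^{1/3}$ | $\kappa^{1/2}$ |

Some instances permit $\beta>2$. Admitting these values makes the benchmark stronger, and the advantage of the medians disappears.

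**Proposition 6.** *If $\mathcal B=(0,\infty)$ and $n\ge2$, the minimax regret is $\asymp\sqrt\kappa$ for every $\varepsilon\in[0,1/e]$.*

*Proof.* The cost bound of Proposition 1 holds in every dimension and gives the upper bound. For the lower bound, let $s=\sqrt\kappa$, and let $\mathcal Q_1$ consist of $(1/s,1/s)$ and $n-1$ copies of $(s,s)$. Here $G_1$ is a multiple of $I$, so $T(1,\beta)=0$ for some $\beta$, and $\tau^\star_\varepsilon=1$.

Swapping the first two entries of $Q_L$ gives an instance $\mathcal Q_2$ with the same spectra. Suppose the rule returns $(\theta,\beta)$, and put $v=\max(\theta,1/\theta)$. Finite cost on $\mathcal Q_2$ requires $\beta<2g_{1/s,s}(\theta)\le6v$. On $\mathcal Q_1$, the matrix $G_\theta$ has an eigenvalue at least $vs/2$. Hence $1-\rho(T)\le12/s$, and the cost is at least $s/24$. □

## 4 A WORKED EXAMPLE

Let $Q_A=\operatorname{diag}(10^{-4},10^4,10^{-4})$ and $Q_L=\operatorname{diag}(10^4,10^{-4},10^{-4})$. Then $\kappa=10^8$ and $m_-=m_+=10^{-4}$. Table 2 evaluates (5) directly. We ran no numerical experiments.

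Table 2: ADMM on the instance above.

| Selection | $\theta$ | $1/(1-\rho)$, rounded |
|---|---|---|
| Envelope rule | $1$ | $5001$ |
| Median rule (7) | $10^{-2}$ | $51$ |
| Tuned to the instance | $10^{-4}$ | $2$ |

On other instances, the median rule can be slower than the envelope rule, though only by the factor allowed in Theorem 3. Our lower bounds concern worst cases, so they are consistent with the good performance of the envelope rule on random instances.

## 5 CONCLUSION

We determined the order of the smallest regret of deterministic eigenvalue-based parameter selection for positive definite linear quadratic problems. For $\beta\in(0,2]$ and fixed dimension or tolerance, adding the two medians reduces the regret from order $\kappa^{1/2}$ to order $\kappa^{1/4}$, and the remaining eigenvalues give no further gain. The improvement vanishes when both $n$ and $\log(1/\varepsilon)$ reach $\kappa^{1/3}$. We have not optimized the constants, and the one in Theorem 5 is very small. Randomized rules and singular matrices are not treated.

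## A APPENDIX

### A.1 PROOF OF THEOREM 2

Write $r(a)=(\theta-a)/(\theta+a)$, so that $h_{\alpha,\ell}=(1+r(\alpha)r(\ell))/2$. The $n+1$ smallest pooled eigenvalues contain a pair $(\alpha_i,\ell_{n+1-i})$, and so do the $n+1$ largest. Hence $S_{\rm fl}(\theta)>1/2$ when $\theta\notin[m_-,m_+]$.

At an index attaining $S_{\rm fl}$, the numbers $r(\alpha_i)$ and $r(\ell_{n+1-i})$ therefore have the same sign. Let $x,y>0$ be their absolute values. After negating both $R_A$ and $R_L$ if necessary, $R_A$ has at least $i'$ eigenvalues $\ge x$ and $R_L$ has at least $j'$ eigenvalues $\ge y$, where $i'+j'=n+1$.

By continuity in $\theta$, we may assume that $R_A$ is invertible. Suppose it has $k$ negative eigenvalues. Then $-xyR_A^{-1}\succeq-yI$ on a subspace of dimension $i'+k$, and $R_L\succeq yI$ on a subspace of dimension $j'$. These subspaces intersect in dimension at least $k+1$. So the $(k+1)$st largest eigenvalue of $R_L-\lambda R_A^{-1}$ is nonnegative at $\lambda=xy$. It is negative for large $\lambda$, and therefore vanishes at some $\lambda\ge xy$. This $\lambda$ is an eigenvalue of $R_LR_A$, which proves the first claim.

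The diagonal instance with pairs $(\alpha_i,\ell_{n+1-i})$ has spectral radius exactly $S_{\rm fl}(\theta)$, which proves the second claim.

If $\theta>m_+$, the pair with both entries at most $m_+$ has $g_{\alpha,\ell}\ge\theta/(2m_+)$. If $\theta<m_-$, the pair with both entries at least $m_-$ has $g_{\alpha,\ell}\ge m_-/(2\theta)$. In either case $G_\theta$ has a real eigenvalue at least this large, and (4) gives (6). For $\theta\in[m_-,m_+]$, (6) follows from $\tau_\varepsilon\ge1$. □

### A.2 RESOLVENT ESTIMATES

Define

$$\Phi(\theta)=\max_{\omega\in\mathbb R}\|(\mathrm i\omega I+G_\theta^{-1})^{-1}\|.$$

Taking $\omega=0$ gives $\Phi(\theta)\ge\|G_\theta\|\ge\max\{\|E_\theta\|,\|K\|\}\ge1$.

We use Theorem 1 of Davies & Simon (2006). It states that if $T$ is an $n\times n$ matrix, $|\zeta|\ge\|T\|$, and $\zeta$ is outside the spectrum $\sigma(T)$, then

$$\|(\zeta I-T)^{-1}\|\le\frac{\cot(\pi/4n)}{\operatorname{dist}(\zeta,\sigma(T))}.\tag{9}$$

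**Lemma 7.** *For $\theta>0$, $\beta\in(0,2]$ and $\varepsilon\in[0,1/e]$,*

$$\Phi(\theta)\le6\nu\,\tau_\varepsilon(\theta,\beta),\qquad \tau_\varepsilon(\theta,1)\le106\,\Phi(\theta).$$

*Proof.* Let $|\zeta|\ge1$. By (9), (2) and $\cot(\pi/4n)\le4n/\pi$, we have $\|(\zeta I-T)^{-1}\|\le3n\tau_\varepsilon$. For $\varepsilon>0$, the Neumann series also gives the bound

$$\sum_{j\ge0}\|T^j\|\le\frac{k_\varepsilon}{1-\varepsilon}\le2\tau_\varepsilon\log(1/\varepsilon).$$

For $\zeta=1+\mathrm i\beta\omega$ we have $\zeta I-T=\beta(\mathrm i\omega I+G_\theta^{-1})$. The first inequality follows.

Now let $\beta=1$ and $\Psi=\max_{|\zeta|=1}\|(\zeta I-T)^{-1}\|$. Choose $|\zeta|=1$ and a unit vector $z$ with $\|(\zeta I-T)z\|=\eta:=1/\Psi$. Put $\xi=\zeta-1$ and $y=G_\theta^{-1}z$. Then $\|\xi z+y\|=\eta$, $\operatorname{Re}\xi=-|\xi|^2/2$, and

$$\operatorname{Re}z^*y=y^*E_\theta y\ge\|y\|^2\ge|\xi|^2-2\eta|\xi|\ge|\xi|^2-4\eta.$$

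Thus $\eta\ge\operatorname{Re}z^*(\xi z+y)\ge|\xi|^2/2-4\eta$, so $|\operatorname{Re}\xi|\le5\eta$. It follows that $\|(\mathrm i\operatorname{Im}\xi\,I+G_\theta^{-1})z\|\le6\eta$, and hence $\Psi\le6\Phi$.

Fix any unit vector $z$ and an integer $k\ge2$. Let $c_j=\sin(\pi j/k)$ and $y_j=c_jT^jz$ for $0\le j\le k$, and extend both sequences by zero. Then $y_{j+1}-Ty_j=(c_{j+1}-c_j)T^{j+1}z$ for $0\le j<k$, and this difference vanishes for other $j$. Parseval's identity and $\|T\|\le1$ give

$$\|T^kz\|^2\sum_jc_j^2\le\sum_j\|y_j\|^2\le\Psi^2\sum_j(c_{j+1}-c_j)^2=4\Psi^2\sin^2\!\Big(\frac\pi{2k}\Big)\sum_jc_j^2.$$

Hence $\|T^k\|\le6\pi\Phi/k$, so $k_{1/e}\le53\Phi$. The second inequality follows from $k_\varepsilon\le\lceil\log(1/\varepsilon)\rceil k_{1/e}$ and $\tau_0\le\tau_{1/e}$. □

**Lemma 8.** *For all $\theta,\theta'>0$:*

*(a) $\Phi(\theta')\le\max\{\theta/\theta',\theta'/\theta\}\,\Phi(\theta)$.*

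*(b) $\|K\|^2\le4\lambda_+\|C\|$.*

*(c) Either $\Phi(\theta)\le9\|E_\theta\|$, or $\Phi(\theta)\le16\min\{\lambda_+/\theta,\|K\|^2\}$.*

*Proof.* We drop the subscript $\theta$ and mark quantities at $\theta'$ with primes. For real $\omega$, put $X=(I+\mathrm i\omega G)^{-1}$ and $F=GX=(\mathrm i\omega I+G^{-1})^{-1}$. Direct multiplication gives

$$\tfrac12(F+F^*)=X^*EX=XEX^*,\qquad F'-F=X(E'-E)X'.\tag{10}$$

(a) Let $r=\max\{\theta/\theta',\theta'/\theta\}$, so that $E/r\preceq E'\preceq rE$. The singular values of $Y=E^{-1/2}E'^{1/2}$ lie in $[r^{-1/2},r^{1/2}]$. Therefore $E^{-1/2}(E'-E)E'^{-1/2}=Y-Y^{-\top}$ has norm at most $r^{1/2}-r^{-1/2}$. By (10),

$$\|F'\|-\|F\|\le(r^{1/2}-r^{-1/2})\sqrt{\|F\|\,\|F'\|}.$$

Since $x-1/x$ is increasing for $x>0$, this gives $\|F'\|\le r\|F\|$.

(b) Let $Z=Q_AC$ if $\alpha_n\le\ell_n$, and $Z=-Q_LC$ otherwise. Then

$$K=Z-Z^\top,\qquad Z^\top Z\preceq\lambda_+C\preceq(\lambda_+/\theta)E,\tag{11}$$

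and the claim follows.

(c) Choose $\omega$ and a unit vector $v$ such that $z=Fv$ has norm $\Phi$. Put $y=Xv$. Then $z=Ey+Ky$ and $y+\mathrm i\omega z=v$. By (10), $\|y\|^2\le y^*Ey\le\Phi$.

Suppose $\Phi>9\|E\|$. Then $\|Ey\|\le\sqrt{\|E\|\Phi}<\Phi/3$, so

$$\|K\|\,\|y\|>2\Phi/3.\tag{12}$$

Since $\|y\|^2\le\Phi$, this gives $\Phi<\frac94\|K\|^2$.

Suppose also that $\Phi>16\lambda_+/\theta$. By (11), $\|Zy\|\le\Phi/4$ and $\|K\|\le\Phi/6$. So (12) forces $\|y\|>4$. On the other hand,

$$|\operatorname{Im}z^*y|=|y^*Ky|\le2\|y\|\,\|Zy\|\le\|y\|\Phi/2.$$

Taking imaginary parts in $z^*y+\mathrm i\omega\Phi^2=z^*v$ gives $|\omega|\Phi\le1+\|y\|/2$. Hence $\|y\|\le1+|\omega|\Phi\le2+\|y\|/2$, that is, $\|y\|\le4$. This is a contradiction. □

The next lemma controls $C$ and $P$ when the medians are far apart.

**Lemma 9.** *For every $\theta>0$,*

$$\|C\|\le100\|G_\theta\|^2/m_+,\qquad \|P\|\le100\,m_-\|G_\theta\|^2.$$

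*If $\|P\|\le m_+/4$, then also $m_+\operatorname{tr}C\le8(n+\|K\|_F^2)$.*

*Proof.* By inversion, it suffices to treat $C$. Let $\gamma=\|G_\theta\|\ge1$. Then $\|P\|\|C\|=\|P/\theta\|\|\theta C\|\le\gamma^2$, which settles the case $\|P\|>m_+/4$. Assume from now on that $\|P\|\le m_+/4$.

Put $Y_A=Q_AC=PQ_L^{-1}$ and $Y_L=Q_LC=PQ_A^{-1}$. These satisfy $Y_A+Y_L=I$, $Y_AY_L=Y_LY_A=PC$, and $Y_A-Y_A^\top=Y_L^\top-Y_L=K$. Consequently,

$$Y_A^\top Y_A=Y_A-PC-KY_A,\qquad Y_L^\top Y_L=Y_L-PC+KY_L.\tag{13}$$

Each of $Y_A,Y_L$ thus obeys $\|Y\|^2\le2\gamma\|Y\|+\gamma^2$, so $\|Y\|\le5\gamma/2$.

Choose subspaces $U_A$ and $U_L$, spanned by eigenvectors of $Q_A$ and $Q_L$ respectively with eigenvalues at least $m_+$, whose dimensions sum to $n$. Let $u\in U_A$, $v\in U_L$ and $w=u+v$. Then $Y_Aw=u+p$ and $Y_Lw=v-p$, where $p=Y_Av-Y_Lu$ has norm at most $(\|u\|+\|v\|)/4$. Hence

$$\|u\|+\|v\|\le2(\|Y_Aw\|+\|Y_Lw\|).$$

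In particular, $w=0$ forces $u=v=0$, so $U_A\oplus U_L=\mathbb R^n$. Since $C\preceq Q_A^{-1}$ and $C\preceq Q_L^{-1}$, we also have $\sqrt{m_+}\|C^{1/2}w\|\le\|u\|+\|v\|$. Therefore

$$m_+C\preceq8(Y_A^\top Y_A+Y_L^\top Y_L).$$

The right side has norm at most $100\gamma^2$. By (13), its trace is $8(n-2\operatorname{tr}(PC)+\|K\|_F^2)$, and $\operatorname{tr}(PC)\ge0$. □

### A.3 PROOF OF THEOREM 3 AND THE UPPER BOUNDS IN PROPOSITION 1

**Part 1: Endpoint rules.** Let $U(\theta)=1+\theta/\lambda_-+\lambda_+/\theta$. Lemmas 7 and 8(c) give $\tau_\varepsilon(\theta,1)\lesssim U(\theta)$. Also, $U(\theta_{\rm end})\le3\sqrt\kappa$. By (5),

$$\max\Big\{1,\frac\theta{2\lambda_-},\frac{\lambda_+}{2\theta}\Big\}\le\frac1{1-S_{\max}(\theta)}\le U(\theta).$$

So the minimizer of $S_{\max}$ also satisfies $U\lesssim\sqrt\kappa$. This completes the proof of Proposition 1.

**Part 2: A bound for multiples of $\theta_{\rm med}$.** Scale so that $\lambda_-\lambda_+=1$, and put

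$$s=\sqrt\kappa,\qquad m=\sqrt{m_-m_+},\qquad t=\sqrt{m_+/m_-}.$$

Then $\|C\|,\|P\|,\lambda_+\le s$ and $\theta_{\rm med}=\sqrt m$. By inversion, we may assume $m\ge1$.

Fix a competitor $(\theta^\circ,\beta^\circ)$ with $\beta^\circ\le2$, and let $\tau\ge1$ be its cost. Lemma 7 and (6) give

$$\|G_{\theta^\circ}\|\le\Phi(\theta^\circ)\le6\nu\tau,\qquad \frac m{8t\tau}\le\theta^\circ\le8mt\tau.\tag{14}$$

Let $\chi=\min\{\nu t,\nu^2/t\}$. We combine (14) with Lemma 9 and with the bounds $\theta^\circ\|C\|,\ \|P\|/\theta^\circ\le\|G_{\theta^\circ}\|$. This yields

$$\|C\|\lesssim\tau^2\chi/m,\qquad\|P\|\lesssim\tau^2\chi m.$$

Taking geometric means with $\|C\|,\|P\|\le s$ gives $\|C\|\lesssim\tau\sqrt{s\chi/m}$ and $\|P\|\lesssim\tau\sqrt{s\chi m}$. For $\theta=x\sqrt m$ with $x\ge1$, it follows that

$$\|E_\theta\|\lesssim1+x\tau\sqrt{s\chi}.$$

If $\Phi(\theta)>9\|E_\theta\|$, then Lemma 8(c), Lemma 8(a) and (14) give three bounds:

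$$\Phi(\theta)\lesssim\frac s{x\sqrt m},\qquad \Phi(\theta)\lesssim\nu^2\tau^2,\qquad \Phi(\theta)\lesssim\nu\tau^2t\,x\sqrt m.$$

We use the first bound, and its geometric mean with each of the other two. In either case of Lemma 8(c), Lemma 7 now gives

$$\frac{\tau_\varepsilon(x\theta_{\rm med},1)}\tau\lesssim1+x\sqrt{s\chi}+\min\Big\{\frac sx,\ \nu\sqrt{\frac sx},\ \sqrt{s\nu t}\Big\}.\tag{15}$$

**Part 3: The choice of $x$.** Since $\chi\le\nu^{3/2}$, taking $x=1$ in (15) proves the bound $\nu\sqrt s$ for $\theta_{\rm med}$.

If $\nu\ge\kappa^{1/3}$, then $\Gamma=\sqrt\kappa$, and Part 1 applies to $\hat\theta$. Otherwise, $t_0=\min\{s^{1/3},\nu^{3/4}\}\ge\sqrt\nu$ and $\Gamma=\sqrt{s\nu t_0}$.

If $t\le t_0$, then (15) with $x=1$ is $O(\Gamma)$. If $t>t_0$, take $x=t_0/\sqrt\nu$. Then $x\sqrt{s\chi}\le x\nu\sqrt{s/t_0}=\Gamma$. Moreover, $s/x=\Gamma$ when $t_0=s^{1/3}$, and $\nu\sqrt{s/x}=\Gamma$ when $t_0=\nu^{3/4}$. So (15) is again $O(\Gamma)$. Taking the infimum over competitors proves Theorem 3. □

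### A.4 PROOF OF THEOREM 5

#### A.4.1 Proof Sketch

We construct a block of dimension $2q$ whose iteration matrix, at one prescribed penalty, has a single eigenvalue, at distance about $1/N$ from $1$. Its skew part $K$ nevertheless has norm about $qN$. At suitable other penalties, this produces a slow eigenvalue, which is real or nonreal depending on the parameters of the block.

A family of blocks with slow nonreal eigenvalues covers the penalties in an interval $[1,x)$. One block with an eigenvalue of $G_\theta$ of large real part covers $[x,\infty)$. Their inverses cover the penalties below $1$. Finally, we pad each block with the eigenvalues of all the others, arranged so that they do not slow it down. The padded instances have identical spectra, so a spectral rule cannot tell them apart.

#### A.4.2 Full Proof

**Part 1: Construction of a block.**

**Lemma 10.** *Let $q\ge2$ be an integer, let $N\ge1$ and $\vartheta>0$, and put $D=qN$. Suppose $0<a_-\le\vartheta/(40D)$ and $a_+\ge40D\vartheta$. There is an instance of dimension $2q$ with the following properties, for all $\beta\in(0,2]$ and $\varepsilon\in[0,1/e]$.*

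*(i) $Q_L$ has the eigenvalues $a_-$ and $a_+$, each $q$ times. So does $Q_A$, except that one copy of $a_-$ is replaced by an exceptional eigenvalue in $[a_-,\vartheta]$.*

*(ii) $\|T(\vartheta,1)^k\|\le4^qe^{-k/(6N)}$ for all $k\ge0$.*

*(iii) If $\theta\ge256a_+/D$, then $\tau_\varepsilon(\theta,\beta)\gtrsim\theta D^2/a_+$.*

*(iv) If $32\vartheta\le\theta\le a_+/(640D)$, then $\tau_\varepsilon(\theta,\beta)\gtrsim\min\{D^2,\ D\theta/\vartheta,\ a_+/\theta\}$.*

*Proof.* By scaling, assume $\vartheta=1$. Define

$$r_1=\frac{1-a_-}{1+a_-},\qquad r_2=\frac{a_+-1}{a_++1},\qquad r=\sqrt{r_1r_2}.$$

Then $r^2=(1-\delta)/(1+\delta)$, where $\delta=(a_-+1/a_+)/(1+a_-/a_+)\le1/(20D)$.

Let $V$ be the $q\times q$ upper triangular matrix with $1$ on the diagonal and $2$ everywhere above it. This is the extremal matrix of Davies & Simon (2006). It satisfies $V+V^\top=2\mathbf 1\mathbf 1^\top$ and $\|V\|\le2q$. Put $B=(NV-I)(NV+I)^{-1}$. The matrix

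$$I-B^\top B=4N(NV+I)^{-\top}\mathbf 1\mathbf 1^\top(NV+I)^{-1}$$

is positive semidefinite of rank one. So $B$ has $q-1$ singular values equal to $1$, and one in $[0,1)$. Define

$$R_A=\begin{pmatrix}r_1B^\top B-r_2I&rB^\top\\ rB&0\end{pmatrix},\qquad R_L=\begin{pmatrix}0&rI\\ rI&(r_1-r_2)I\end{pmatrix},\qquad Q_\bullet=(I-R_\bullet)(I+R_\bullet)^{-1}.$$

*Property (i).* A singular value decomposition of $B$ splits $R_A$ into $2\times2$ blocks. The block for a singular value $\varsigma$ has trace $r_1\varsigma^2-r_2$ and determinant $-r_1r_2\varsigma^2$. Its eigenvalues are therefore $r_1\varsigma^2$ and $-r_2$. Likewise, $R_L$ has the eigenvalues $r_1$ and $-r_2$. Applying $x\mapsto(1-x)/(1+x)$ proves (i).

*The matrices $P$ and $K$.* The product $R_LR_A$ is block lower triangular, with diagonal blocks $r^2B$ and $r^2B^\top$. Write $H_\theta=\theta C+P/\theta$. By (3),

$$W:=H_1+K=(I+R_LR_A)(I-R_LR_A)^{-1}.$$

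This matrix is block lower triangular, with diagonal blocks $W_0$ and $W_0^\top$, where

$$W_0=(NV+\delta I)(I+\delta NV)^{-1}.$$

Its only eigenvalue is $w=(N+\delta)/(1+\delta N)\in[1,N]$. Thus $\operatorname{tr}H_1=2qw\le2D$, and $\|H_1\|_F^2-\|K\|_F^2=\operatorname{tr}W^2\ge0$. Since $H_1\succ0$, we obtain

$$\operatorname{tr}P\le2D,\qquad\|K\|_F\le2D.\tag{16}$$

Because $V+V^\top\succeq0$, we have $\|(I+\delta NV)^{-1}\|\le1$. Hence

$$\|W_0-NV\|=\|\delta(I-N^2V^2)(I+\delta NV)^{-1}\|\le5\delta D^2\le D/4.$$

The skew part of $V$ maps $\mathbf 1$ to $(q+1-2i)_{i=1}^q$. Its norm is therefore at least $\sqrt{(q^2-1)/3}\ge q/2$. The upper left block of $K$ is the skew part of $W_0$, so

$$\|K\|\ge D/4.\tag{17}$$

*Property (ii).* The contraction $T=T(1,1)$ has the single eigenvalue $z_0=w/(1+w)$, and $1-z_0\ge1/(2N)$. The matrix $X=(T-z_0I)(I-z_0T)^{-1}$ satisfies $X^{2q}=0$. It is a contraction, because

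$$I-X^\top X=(1-z_0^2)(I-z_0T)^{-\top}(I-T^\top T)(I-z_0T)^{-1}\succeq0.$$

We have $T=\varphi(X)$, where $\varphi(z)=(z+z_0)/(1+z_0z)$. On the circle $|z|=1/2$,

$$|\varphi(z)|\le\varphi(1/2)=1-\frac{1-z_0}{2+z_0}\le e^{-1/(6N)}.$$

By Cauchy's estimate, the $j$th Taylor coefficient of $\varphi^k$ has modulus at most $2^je^{-k/(6N)}$. Summing over $j<2q$ proves (ii).

*Locating eigenvalues.* Put $H_\theta+K$ in Schur form. The off-diagonal parts of its Hermitian and skew-Hermitian components then have equal Frobenius norms. This common norm is at most $\min\{\|H_\theta\|_F,\|K\|_F\}$. The diagonal parts contain the real and imaginary parts of the eigenvalues. Hence

$$\max_{g\in\sigma(G_\theta)}\operatorname{Re}g\ge\|H_\theta\|-\|K\|_F,\qquad \max_{g\in\sigma(G_\theta)}|\operatorname{Im}g|\ge\|K\|-\|H_\theta\|_F.\tag{18}$$

*Property (iii).* Here $\lambda_+=a_+$, so Lemma 8(b) and (17) give $\|C\|\ge D^2/(64a_+)$. By (16) and (18), some eigenvalue satisfies

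$$\operatorname{Re}g\ge\frac{\theta D^2}{64a_+}-2D\ge\frac{\theta D^2}{128a_+}.$$

Now apply (4).

*Property (iv).* Here $m_+=a_+$ and $\|P\|\le2D\le a_+/4$. Lemma 9 gives $\operatorname{tr}C\le8(2q+4D^2)/a_+\le40D^2/a_+$. In the stated range of $\theta$,

$$\|H_\theta\|_F\le\operatorname{tr}H_\theta\le\frac{2D}\theta+\frac{40\theta D^2}{a_+}\le\frac D8.$$

By (17) and (18), some eigenvalue has $|g|\ge D/8$. It also has $\operatorname{Re}g\le1+2D/\theta+40\theta D^2/a_+$. The first inequality in (4) proves (iv). □

**Part 2: Choice of the blocks.** In the rest of the proof, set

$$s=\sqrt\kappa/40,\qquad q=\lfloor\min\{\nu/6,\ s^{2/3}\}\rfloor.$$

If $q<2^{28}$, then $\nu$ or $\kappa$ is bounded by an absolute constant. In that case $\Gamma\lesssim\kappa^{1/4}$, and Lemma 4 suffices. Assume $q\ge2^{28}$, and define

$$t=\min\{s^{1/3},q^{3/4}\},\qquad x=t/\sqrt q,\qquad J=\lfloor\log_2x\rfloor.$$

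These numbers satisfy

$$2^{28}\le q\le t^2,\qquad t^3\le s,\qquad1\le x\le q/t,\qquad J+2\le q.\tag{19}$$

Since $q\asymp\min\{\nu,s^{2/3}\}$, we also have

$$\sqrt{sqt}=\min\{s^{2/3}q^{1/2},\ s^{1/2}q^{7/8}\}\asymp\Gamma(\nu,\kappa).\tag{20}$$

We apply Lemma 10 a total of $J+2$ times, always with $a_-=1/(40s)$. The other parameters are as follows.

| Block | $N$ | $\vartheta$ | $a_+$ | $D/\vartheta$ | $D\vartheta$ |
|---|---|---|---|---|---|
| $j=0,\dots,J$ | $2^{-j}\sqrt{s/(qt)}$ | $1/(tN)$ | $40s$ | $4^{-j}s$ | $q/t$ |
| $*$ | $\sqrt{st}/q$ | $\sqrt{t/s}$ | $40t$ | $s$ | $t$ |

By (19), $N_j\ge\sqrt{s/t^3}\ge1$ and $N_*\ge t^2/q\ge1$. The last two columns verify the hypotheses on $a_\pm$. Every block also satisfies

$$\frac1{tN}\le\vartheta\le\frac1t.\tag{21}$$

For block $*$, these two inequalities are $q\le t^2$ and $t^3\le s$.

**Part 3: Making the spectra identical.** Suppose first that $n$ is even. Form a multiset $\Sigma_-$ of size $n/2$ from $q$ copies of $1/(40s)$, $q$ copies of $1/(40t)$, the $J+2$ exceptional eigenvalues, and further copies of $1/(40s)$ as needed. This is possible because $2q+J+2\le3q\le n/2$.

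Let $\Sigma_+$ consist of the reciprocals of these numbers, and let $\Sigma=\Sigma_-\cup\Sigma_+$. Elements of $\Sigma_-$ are at most $1/t$, and elements of $\Sigma_+$ are at least $t$. The multiset $\Sigma$ is invariant under inversion and lies in $[\kappa^{-1/2},\kappa^{1/2}]$.

In each block, each matrix uses $q$ elements of $\Sigma_-$ and $q$ elements of $\Sigma_+$. We extend the block by a diagonal instance so that both matrices have spectrum $\Sigma$. In doing so, we pair every remaining small eigenvalue of one matrix with a remaining large eigenvalue of the other. By (5) and (21), each added pair satisfies

$$g_{\alpha,\ell}(\vartheta)\le1+\frac\vartheta t+\frac1{t\vartheta}\le3N.\tag{22}$$

So property (ii) holds for the extended instance. If $\varepsilon>0$, we have $q\le\frac16\log(1/\varepsilon)$, and hence

$$k_\varepsilon\le\big\lceil6N\big(\log(1/\varepsilon)+q\log4\big)\big\rceil\le9N\log(1/\varepsilon).$$

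If $\varepsilon=0$, property (ii) gives $\rho(T)\le e^{-1/(6N)}$. In both cases,

$$\tau^\star_\varepsilon\le\tau_\varepsilon(\vartheta,1)\le9N.\tag{23}$$

Properties (iii) and (iv) persist, because adding a direct summand cannot decrease the cost.

Our family consists of these $J+2$ instances and their inverses. If $n$ is odd, we build the family in dimension $n-1\ge6q$ and then append the pair $(1/(40s),40s)$ to every member. For this pair, (22) holds and $g_{\alpha,\ell}(\theta)=g_{\alpha,\ell}(1/\theta)$, so none of the estimates changes.

**Part 4: Every penalty fails on some member.** All members of the family have the same two spectra. A spectral rule therefore returns the same $(\theta,\beta)$ on all of them. By inversion, we may assume $\theta\ge1$.

*Case 1: $\theta\ge x$.* Use block $*$. By (19) and (21),

$$256a_+/D=10240\,\vartheta\le10240/t\le1\le\theta.$$

Property (iii) gives a cost $\gtrsim\theta s\ge xs$. By (23), the regret is $\gtrsim xs/N_*=\sqrt{sqt}$.

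*Case 2: $1\le\theta<x$.* Use block $j=\lfloor\log_2\theta\rfloor\le J$. We have $32\vartheta\le32/t\le\theta$. By (19),

$$16\theta D\le32\sqrt{sq/t}\le32\sqrt{st}\le32s/t\le s.$$

Thus $\theta\le a_+/(640D)$, and property (iv) applies. Its three terms satisfy

$$D^2=4^{-j}sq/t\ge2^{-j}s,\qquad D\theta/\vartheta\ge2^{-j}s,\qquad a_+/\theta\ge2^{-j}s,$$

where the first inequality uses $2^j\le x\le q/t$. By (23), the regret is $\gtrsim2^{-j}s/N_j=\sqrt{sqt}$.

In both cases, (20) shows that the regret is $\gtrsim\Gamma(\nu,\kappa)$. This proves Theorem 5. □
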